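# Sharp sparse eigenvalue conditions for subspace linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convex relaxation of sparse Fisher discriminant analysis estimates a matrix supported on a $q\times q$ block. Its known error bound assumes that the within-class covariance matrix has well-behaved sparse eigenvalues of order $q^2$. We determine the order that consistency actually requires. It depends on the number $d$ of discriminant directions: it is $q$ for $d=1$, $q\log q$ for $d=2$, and $q^{3/2-1/(2d-2)}$ for $d\ge3$. Above this order, the estimator attains the usual rate in the covariance-weighted norm, and a Frobenius rate that cannot be improved in general. Below it, for $d\ge 2$, the estimator can be inconsistent for every penalty level, even when the sparse eigenvalues are arbitrarily close to one. As a consequence, $q^{3/2}$ is the exact order of restricted isometry under which $\ell_1$ minimization recovers every symmetric $q\times q$ block $H$ from $AHA^{\mathrm T}$.

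**KEYWORDS** Convex relaxation; halfspace discrepancy; Kronecker product; multigroup LDA; sparse eigenvalues

## 1. Introduction

Linear discriminant analysis (LDA) summarizes $p$ features, observed in $G$ groups, by a few linear combinations. Let $\Sigma_w\succ0$ and $\Sigma_b$ be the within-class and between-class covariance matrices, and let $d=\operatorname{rank}(\Sigma_b)\le G-1$. Fisher's directions form a matrix $V\in\mathbb R^{p\times d}$ with

$$V^{\mathrm T}\Sigma_wV=I_d,\qquad \Sigma_b=\Sigma_wV\Lambda V^{\mathrm T}\Sigma_w, \tag{1}$$

where $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$. In high dimensions one assumes that the set $S$ of non-zero rows of $V$ has a small size $q$. Building on [2,3], Li and Lei [1] estimate $\Pi=VV^{\mathrm T}$ by

$$\hat H\in\arg\max\left\{\langle\hat\Sigma_b,H\rangle-\lambda\|H\|_{1,1}:\ H=H^{\mathrm T},\ \hat\Sigma_w^{1/2}H\hat\Sigma_w^{1/2}\in\mathcal F^d\right\}, \tag{2}$$

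where $\mathcal F^d=\{Z:0\preceq Z\preceq I,\ \operatorname{Tr}Z=d\}$. Their bound $\|\hat H-\Pi\|_F\le Cq\lambda/\lambda_d$ assumes that the sparse eigenvalues of $\Sigma_w$ satisfy

$$\phi_{\min}(q+m)-3qm^{-1/2}\phi_{\max}(m)>1/C_w,\qquad \phi_{\max}(m)<C_w. \tag{3}$$

This forces $m>9q^2$. (The range $m\le q^2$ printed in [1] must be read up to a constant.) Thus every set of about $q^2$ features has to be well conditioned, although only $q$ features are relevant. We ask how large the order $m$ really has to be.

The order $q^2$ arises from treating $\Pi$ as a vector with $q^2$ non-zero entries. The same reduction is used for sparse canonical correlation analysis [3] and for sparse generalized eigenvalue problems [4, Proposition 1]. Tan et al. [5] state a bound under sparse eigenvalues of order $q$, but for a program that also imposes $H\succeq0$. We shall see that this difference matters. In compressed sensing, the restricted isometry constants of $A\otimes A$ are comparable to those of $A$ at the same order [6,7], which again gives order $q^2$ for $\ell_1$ recovery of a $q\times q$ block. Better guarantees are known for particular random sketches [8] and for other decoders that exploit the block structure [9,10]. We know of no sharp order for the entrywise $\ell_1$ norm itself.

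We show that the answer is

$$m_d(q)=\begin{cases}q,&d=1,\\ q\log(eq),&d=2,\\ q^{3/2-1/(2d-2)},&d\ge3.\end{cases} \tag{4}$$

For two, three, four and five groups in general position, the orders are $q$, $q\log q$, $q^{5/4}$ and $q^{4/3}$. They never exceed $q^{3/2}$. The exponents have a geometric source: the signs in a column of $VV^{\mathrm T}$ record which rows of $V$ lie in a halfspace. For $d\ge3$, the ratio $m_d(q)/q$ is the order of the discrepancy of halfspaces on $q$ points in $\mathbb R^{d-1}$ [11,12].

Section 2 states the results. Section 3 gives the algorithms that build the dual certificate behind the upper bounds, and Section 4 discusses the scope of the results. Proofs are collected in the appendix.

### Notations

The data $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)$, where $\mathbb P(Y=y)=\pi_y$ and $X=\mu_Y+\varepsilon$. Given $Y$, the noise has mean zero and covariance $\Sigma_w$, and $\mathbb E(e^{v^{\mathrm T}\varepsilon}\mid Y)\le e^{\sigma^2v^{\mathrm T}\Sigma_wv/2}$ for all $v$. We write $\hat\Sigma_w$ and $\hat\Sigma_b$ for the usual estimates with divisor $n$, and put $\epsilon_n=\sqrt{\log p/n}$.

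The norms $\|\cdot\|_{1,1}$ and $\|\cdot\|_{\infty,\infty}$ are entrywise. Let $J=S\times S$. The matrix $H_J$ keeps the entries of $H$ in $J$ and is identified with a $q\times q$ matrix, and $H_{J^c}=H-H_J$. For a factor $A$ of $\Sigma=A^{\mathrm T}A$, the $i$th column is $a_i$, and $A_S$ consists of the columns in $S$. We set $\operatorname{sgn}(0)=1$.

## 2. Method and theory

### 2.1. The convex relaxation above the threshold

**Definition 2.1:** For $\Sigma\succeq0$, let $\phi_{\min}(m)$ and $\phi_{\max}(m)$ be the extreme values of $v^{\mathrm T}\Sigma v$ over unit vectors with at most $m$ non-zero entries. For $m\le p$ and $\kappa\ge1$, we say that $\Sigma$ satisfies $\mathrm{SE}(m,\kappa)$ if

$$\phi_{\min}(m)\ge1/\kappa\qquad\text{and}\qquad\max_i\Sigma_{ii}\le\kappa .$$

We use sample size and penalty conditions of the same form as in [1]:

(C1) $n\ge C_nq^2\log p$,

(C2) $\lambda\ge C_\lambda\epsilon_n$.

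Here $C_n$, $C_\lambda$ and the constant $C$ below are sufficiently large. They depend only on $\kappa$, $\sigma$, $\min_y\pi_y$ and an upper bound for $\lambda_1$. The constant $C_0$ is absolute.

**Theorem 2.2:** *Suppose that $\Sigma_w$ satisfies $\mathrm{SE}(m,\kappa)$ with $m\ge C_0\kappa^2m_d(q)$, and that* (C1) *and* (C2) *hold. With probability at least $1-1/p$, problem (2) has a solution, and every solution satisfies*

$$\|\Sigma_w^{1/2}(\hat H-\Pi)\Sigma_w^{1/2}\|_F\le C\frac{q\lambda}{\lambda_d},\qquad \|\hat H-\Pi\|_F\le C\Big(1+\frac q{\sqrt m}\Big)\frac{q\lambda}{\lambda_d}. \tag{5}$$

**Remark 2.1:** For $m\ge q^2$ this recovers the rate of [1], with no bound on $\phi_{\max}(m)$. It therefore covers the equal correlation matrix used in the simulations of [1], which violates (3).

The factor $q/\sqrt m$ in (5) cannot be removed, even for four groups.

**Proposition 2.3:** *There is an absolute constant $c>0$ with the following property. Let $q\equiv1\pmod3$ and $q\le m\le cq^2$. There is a Gaussian model with $G=4$, $\Lambda=I_3$, $|S|=q$ and $\mathrm{SE}(m,9)$ in which, for all sufficiently small $\lambda>0$, every solution $H_\lambda$ of the population version of (2) satisfies*

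$$\|H_\lambda-\Pi\|_F\ge cq^2\lambda/\sqrt m .$$

In this model, let $n\to\infty$ with $\lambda$ fixed. Then (C1) and (C2) eventually hold, and almost surely every limit point of $\hat H$ is a population solution. So the lower bound also applies to $\hat H$.

### 2.2. The convex relaxation below the threshold

For $d=1$, the order $m_d(q)$ is just the number of relevant features. For $d\ge2$ it is larger, and it is necessary even under two-sided bounds with $\kappa$ close to one.

**Theorem 2.4:** *For each $d\ge2$ and $\kappa>1$ there is $c>0$ with the following property. Let $q$ be even, $q\le m\le c\,m_d(q)$, $n\ge1$, $p\ge n+m/c$ and $\alpha\in(0,1)$. There is a Gaussian model with $d+1$ equally likely groups, $\Lambda=I_d$, $|S|=q$, $\Sigma_w\succ0$ and*

$$1/\kappa\le\phi_{\min}(m)\le\phi_{\max}(m)\le\kappa, \tag{6}$$

*in which, with probability at least $1-\alpha$, every solution of (2) for every $\lambda>0$ satisfies*

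$$\|\hat H-\Pi\|_F\ge c\,q^{-3/(2d-2)}.$$

**Remark 2.2:** The lower bound does not depend on $n$. Fix $q$ and $m$, take $p=n+\lceil m/c\rceil$, and let $n\to\infty$. Then $\epsilon_n\to0$, but no choice of $\lambda$, even a data-dependent one, makes $\hat H$ consistent. The model changes with $n$ only through the number of pure noise features and a small ridge term in $\Sigma_w$.

When $\hat\Sigma_w$ is invertible, the constraint in (2) implies $H\succeq0$. When $p>n$ it does not, and adding this constraint changes the threshold.

**Proposition 2.5:** *If the constraint $H\succeq0$ is added to (2), as in [5], then Theorem 2.2 holds whenever $m\ge C_0\kappa^2q$.*

### 2.3. Recovery from Kronecker measurements

Say that $A$ *recovers* $H_0$ if $H_0$ is the unique minimizer of $\|H\|_{1,1}$ subject to $AHA^{\mathrm T}=AH_0A^{\mathrm T}$.

**Theorem 2.6:** *In parts (i) and (ii), let $A^{\mathrm T}A$ satisfy $\mathrm{SE}(m,\kappa)$.*

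*(i) If $m\ge C_0\kappa^2m_d(q)$, then $A$ recovers every symmetric matrix of rank $d$ with $q$ non-zero rows.*

*(ii) If $m\ge C_0\kappa^2q^{3/2}$, then $A$ recovers every symmetric matrix with at most $q$ non-zero rows. Moreover, for $|S|=q$ and every symmetric $\Delta$,*

$$\|\Delta_J\|_{1,1}\le36\kappa q\|A\Delta A^{\mathrm T}\|_F+\tfrac14\|\Delta_{J^c}\|_{1,1}.$$

*(iii) Both orders are sharp. Let $\kappa>1$, let $q$ be even, and let $m\ge q$. If $d\ge2$ and $m\le c(d,\kappa)\,m_d(q)$, recovery in (i) fails for some $A^{\mathrm T}A$ satisfying (6). If $m\le c(\kappa)\,q^{3/2}$, the same is true of recovery in (ii).*

## 3. Algorithms

The upper bounds need a matrix $A^{\mathrm T}MA$ that equals a given sign pattern on $J$ and is small elsewhere. The procedures below construct it and are used only in the analysis. Throughout this section, $A^{\mathrm T}A$ satisfies $\mathrm{SE}(m,\kappa)$ with $m\ge2q$, and $\beta=\kappa\sqrt{2/m}$.

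### 3.1. A greedy extension algorithm

**Algorithm 1** Extension with weight $W$

- **Require:** $A$, $S$ and a matrix $W$ with $q$ rows. Set $\mathcal I\leftarrow\emptyset$.
- **Step 1.** Let $F$ be the minimum norm solution of $A_S^{\mathrm T}F=I_q$, $A_{\mathcal I}^{\mathrm T}F=0$.
- **Step 2.** If $\|a_i^{\mathrm T}FW\|_2>\beta\|W\|_F$ for some $i\notin S$, add one such $i$ to $\mathcal I$ and go to Step 1. Otherwise return $F$.

**Lemma 3.1:** *Algorithm 1 stops, and its output satisfies*

$$A_S^{\mathrm T}F=I_q,\qquad\|F\|_{op}\le\sqrt\kappa,\qquad\max_{i\notin S}\|a_i^{\mathrm T}FW\|_2\le\beta\|W\|_F .$$

When $W$ is a vector, $FW$ is a dual vector of the kind constructed by Candès and Tao [13].

### 3.2. A chaining decomposition of the sign pattern

Call a symmetric $q\times q$ matrix $\Gamma$ *$\nu$-decomposable* if it is a finite sum $\sum_tu_tv_t^{\mathrm T}$ with

$$\sum_t\|u_t\|_2\|v_t\|_2\le\nu,\qquad\max_j\sum_t\|u_t\|_2|v_{tj}|\le12\sqrt q. \tag{7}$$

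The first inequality bounds the nuclear norm. The second says that each column is assembled with little cancellation. We obtain both by approximating the columns on finer and finer nets, as in Matoušek's discrepancy bound [12].

**Lemma 3.2:** *Let $H$ be a symmetric $q\times q$ matrix of rank $d$ with no zero column. Then $\operatorname{sgn}(H)$ has a decomposition (7) with $\nu=C_1m_d(q)$ and with $11$ in place of $12$. The constant $C_1$ is absolute.*

### 3.3. Assembling the certificate

Given (7), drop the zero terms and rescale so that $\|u_t\|_2=\|v_t\|_2$. For each $t$, let $F_t$ be the output of Algorithm 1 with $W=u_t$, and put $B=\sum_tF_tu_tv_t^{\mathrm T}$. Let $F$ be the output when the columns of $W$ are all the $u_t$ and all the $v_t$. In the manner of a Boolean sum in bivariate interpolation, set

$$M=BF^{\mathrm T}+FB^{\mathrm T}-F\Gamma F^{\mathrm T}.$$

**Lemma 3.3:** *The matrix $\Xi=A^{\mathrm T}MA$ satisfies $\Xi_J=\Gamma$ and $\|\Xi_{J^c}\|_{\infty,\infty}\le\max(12\beta\sqrt q,\,5\beta^2\nu)$, and $\|M\|_F\le36\kappa q$. Consequently, if $m\ge5000\,\kappa^2\max(q,\nu)$, then for every $\Delta$,*

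$$|\langle\Gamma,\Delta_J\rangle|\le36\kappa q\|A\Delta A^{\mathrm T}\|_F+\tfrac14\|\Delta_{J^c}\|_{1,1}. \tag{8}$$

## 4. Discussion

The order $q^2$ in (3) serves two purposes, which the results separate. Consistency of (2) needs only the order $m_d(q)$. The Frobenius rate $q\lambda/\lambda_d$ does in general need order $q^2$ under $\mathrm{SE}(m,\kappa)$. In practice, Theorem 2.4 and Proposition 2.5 give a reason to impose $H\succeq0$ when there are three or more groups.

The lower bounds are worst-case statements about the matrix $\hat H$. They do not concern its leading eigenvectors or the refinement stage of [1], and the constant in Theorem 2.4 depends on $d$. In the model of Proposition 2.3, $\phi_{\max}(m)$ grows with $m/q$. We do not know whether the factor $q/\sqrt m$ is also necessary under (6).

## Appendix

### The certificate

**Proof of Lemma 3.1:** While $|\mathcal I|\le m-q$, the smallest singular value of $A_{S\cup\mathcal I}$ is at least $\kappa^{-1/2}$. Hence $F$ exists, its columns lie in the range of $A_{S\cup\mathcal I}$, and $\|F\|_{op}\le\sqrt\kappa$.

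Suppose that adding $i$ changes $F$ to $F'$. The columns of $F'-F$ are orthogonal to that range, and $a_i^{\mathrm T}F'=0$. Therefore

$$\|F'W\|_F^2-\|FW\|_F^2=\|(F'-F)W\|_F^2\ge\frac{\|a_i^{\mathrm T}FW\|_2^2}{\|a_i\|_2^2}>\frac{2\kappa}m\|W\|_F^2 .$$

After $m-q\ge m/2$ additions we would have $\|FW\|_F^2>\kappa\|W\|_F^2$, which is impossible. So the algorithm stops earlier. ■

**Proof of Lemma 3.2:** For $d=1$ the sign matrix has rank one, and a single term suffices. Now let $D=d-1\ge1$, and write $H_{ij}=\langle x_i,w_j\rangle$ with $x_i,w_j\in\mathbb R^d$. Choose $z$ orthogonal to none of the $w_j$. After a positive rescaling, each $w_j$ lies in one of the affine hyperplanes $\langle z,w\rangle=\pm1$.

We use two published facts.

- The sets $\{f>0\}$, with $f$ in an affine function space of dimension $D$, have VC dimension at most $D$ [14].
- In a family of sign vectors of length $q$ and VC dimension at most $D$, a subfamily with pairwise Hamming distances at least $\epsilon q$ has at most $e(D+1)(2e/\epsilon)^D$ members [15].

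Let $\mathcal N_k$ be a maximal set of columns of $\operatorname{sgn}(H)$ with pairwise distances greater than $2^{-k}q$. Applying the two facts to each hyperplane gives

$$|\mathcal N_k|\le\min\{q,\ 2e(D+1)(2e\,2^k)^D\}\le\min\{q,\ 2^{(k+6)D}\}.$$

The set $\mathcal N_0$ is a singleton. Stop at the first level with $2^k>q$, where $\mathcal N_k$ contains every distinct column. For $k\ge1$, give each element of $\mathcal N_k$ a parent in $\mathcal N_{k-1}$ within distance $2^{1-k}q$. Give the element of $\mathcal N_0$ the parent $0$.

For $t=(k,s)$ with $s\in\mathcal N_k$, let $u_t$ be $s$ minus its parent. Let $v_t$ be the indicator of the columns whose ancestor at level $k$ is $s$. Telescoping gives $\operatorname{sgn}(H)=\sum_tu_tv_t^{\mathrm T}$, and $\|u_t\|_2\le3\cdot2^{-k/2}\sqrt q$.

Each column uses one term per level, so the second sum in (7) is at most $3\sqrt q\sum_k2^{-k/2}<11\sqrt q$. At level $k$, the Cauchy–Schwarz inequality gives $\sum_s\|v_{(k,s)}\|_2\le(q|\mathcal N_k|)^{1/2}$. The first sum in (7) is thus at most

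$$24q\sum_{l\ge0}2^{-l/2}\min\{q,2^{lD}\}^{1/2}.$$

For $D=1$, the summands equal one while $2^l\le q$ and then decay geometrically, so the series is $O(\log(eq))$. For $D\ge2$, they grow by a factor of at least $\sqrt2$ while $2^l\le q^{1/D}$, and decay by the factor $\sqrt2$ afterwards. None exceeds $q^{1/2-1/(2D)}$, so the series is at most $7q^{1/2-1/(2D)}$. ■

**Proof of Lemma 3.3:** By Lemma 3.1 and (7), we have $A_S^{\mathrm T}B=\Gamma$ and

$$\|Be_j\|_2\le12\sqrt{\kappa q},\qquad|a_i^{\mathrm T}Be_j|\le12\beta\sqrt q\quad(i\notin S).$$

Also $\|\Gamma\|_F\le12q$. Each of the three terms of $M$ therefore has Frobenius norm at most $12\kappa q$.

The matrix $M$ is symmetric, and $MA_S=B+F\Gamma-F\Gamma=B$. This gives $\Xi_J=\Gamma$ and the required bound on the entries with exactly one index in $S$.

For $i\notin S$, Lemma 3.1 gives

$$\sum_t(a_i^{\mathrm T}F_tu_t)^2\le\beta^2\nu,\qquad\sum_t\big\{(a_i^{\mathrm T}Fu_t)^2+(a_i^{\mathrm T}Fv_t)^2\big\}\le2\beta^2\nu .$$

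By the Cauchy–Schwarz inequality, $|\Xi_{ii'}|\le(2\sqrt2+2)\beta^2\nu$ for $i,i'\notin S$. Finally, (8) follows from $\langle\Gamma,\Delta_J\rangle=\langle M,A\Delta A^{\mathrm T}\rangle-\langle\Xi_{J^c},\Delta_{J^c}\rangle$. ■

### Upper bounds

The next lemma is Maurey's sampling argument, used as in [16].

**Lemma A.1:** *Let $P,Q\succeq0$ satisfy $v^{\mathrm T}Pv\le\gamma\,v^{\mathrm T}Qv$ for all $(q+k)$-sparse $v$. Then for every $\Delta$,*

$$\|P^{1/2}\Delta P^{1/2}\|_F\le\gamma\Big(\|Q^{1/2}\Delta Q^{1/2}\|_F+k^{-1/2}\max_iQ_{ii}\,\|\Delta_{J^c}\|_{1,1}\Big).$$

**Proof:** Put $b=\|\Delta_{J^c}\|_{1,1}$. Draw $k$ independent positions $(i,j)\in J^c$ with probabilities $|\Delta_{ij}|/b$. Let $D$ be $\Delta_J$ plus the average of the matrices $b\operatorname{sgn}(\Delta_{ij})e_ie_j^{\mathrm T}$. If $b=0$, take $D=\Delta$.

Then $\mathbb ED=\Delta$, and $D$ has at most $q+k$ non-zero rows and columns. Applying the hypothesis to columns and then to rows gives

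$$\|P^{1/2}\Delta P^{1/2}\|_F^2\le\mathbb E\|P^{1/2}DP^{1/2}\|_F^2\le\gamma^2\,\mathbb E\|Q^{1/2}DQ^{1/2}\|_F^2 .$$

By independence, the last expectation is at most $\|Q^{1/2}\Delta Q^{1/2}\|_F^2+b^2\max_iQ_{ii}^2/k$. ■

**Proof of Theorem 2.2:** Since $m_d(q)\le q^2$, we may assume $m\le\lceil C_0\kappa^2q^2\rceil$. As in [1,3], define

$$\Omega=V^{\mathrm T}\hat\Sigma_wV,\quad\tilde\Pi=V\Omega^{-1}V^{\mathrm T},\quad\tilde\Sigma_b=\hat\Sigma_wV\Lambda V^{\mathrm T}\hat\Sigma_w,\quad E=\hat\Sigma_b-\tilde\Sigma_b .$$

*Concentration.* We have $\hat\Sigma_w=n^{-1}\sum_i\varepsilon_i\varepsilon_i^{\mathrm T}-\sum_y\hat\pi_y\bar\varepsilon_y\bar\varepsilon_y^{\mathrm T}$, where $\bar\varepsilon_y$ is the mean noise in group $y$. Condition on the labels, and fix a $k$-dimensional subspace and $t\ge1$ with $k+t\le n$. With probability at least $1-Ce^{-t}$, all $v$ in the subspace satisfy

$$|v^{\mathrm T}(\hat\Sigma_w-\Sigma_w)v|\le C\sqrt{(k+t)/n}\;v^{\mathrm T}\Sigma_wv .$$

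For the first sum this is [17, Theorem 4.6.1]. The second sum contributes at most $C(k+t)/n$ times $v^{\mathrm T}\Sigma_wv$, because each $(n\hat\pi_y)^{1/2}\bar\varepsilon_y$ is sub-Gaussian.

Take a union bound over coordinate subspaces, and over the spaces spanned by $V,e_i,e_j$. By (C1), with probability at least $1-1/(2p)$,

$$\tfrac12v^{\mathrm T}\Sigma_wv\le v^{\mathrm T}\hat\Sigma_wv\le2v^{\mathrm T}\Sigma_wv\quad\text{whenever }\|v\|_0\le\max(m,q+q^2), \tag{A1}$$

and all entries of $\Omega-I$, $(\hat\Sigma_w-\Sigma_w)V$ and $\hat\Sigma_w-\Sigma_w$ are at most $C\epsilon_n$ in absolute value.

Since $(\Sigma_b)_{jj}\le\lambda_1\kappa$, the centred coordinates of $X$ are sub-Gaussian with a bounded parameter. Bernstein's inequality for the total sample covariance $\hat\Sigma_w+\hat\Sigma_b$ then gives $\|\hat\Sigma_b-\Sigma_b\|_{\infty,\infty}\le C\epsilon_n$, outside a further event of probability $1/(2p)$. The rows of $\Sigma_wV$ have norm at most $\sqrt\kappa$, so also $\|\tilde\Sigma_b-\Sigma_b\|_{\infty,\infty}\le C\epsilon_n$.

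We work on this event. There $\hat\Sigma_w$ satisfies $\mathrm{SE}(m,2\kappa)$, we have $\Omega\succeq I/2$, and (C2) gives $\|E\|_{\infty,\infty}\le\lambda/(4G)$.

*Basic inequality.* Put $A=\hat\Sigma_w^{1/2}$ and $O=AV\Omega^{-1/2}$. Then $O^{\mathrm T}O=I_d$ and $A\tilde\Pi A=OO^{\mathrm T}$, so $\tilde\Pi$ is feasible. Let $H$ be any feasible matrix whose objective value is at least that of $\tilde\Pi$. Write

$$\Delta=H-\tilde\Pi,\qquad Z=AHA,\qquad x=\|A\Delta A\|_F,\qquad b=\|\Delta_{J^c}\|_{1,1}.$$

Because $O^{\mathrm T}ZO\preceq I$ and $\|Z\|_F^2\le d$, the curvature argument of [2] gives

$$-\langle\tilde\Sigma_b,\Delta\rangle=\langle\Omega^{1/2}\Lambda\Omega^{1/2},I-O^{\mathrm T}ZO\rangle\ge\frac{\lambda_d}2\big(d-\langle OO^{\mathrm T},Z\rangle\big)\ge\frac{\lambda_d}4x^2 .$$

Let $\Gamma=\operatorname{sgn}(\tilde\Pi_J)-E_J/\lambda$. Using $\|H\|_{1,1}-\|\tilde\Pi\|_{1,1}\ge\langle\operatorname{sgn}(\tilde\Pi_J),\Delta_J\rangle+b$, we obtain

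$$\frac{\lambda_d}4x^2+\frac{3\lambda}4b\le-\lambda\langle\Gamma,\Delta_J\rangle. \tag{A2}$$

*Use of the certificate.* The matrix $E_J/\lambda$ has rank at most $2G$. Among its columns, choose a basis $\{u_t\}$ of maximal volume. By Cramer's rule, every column is a combination of the $u_t$ with coefficients in $[-1,1]$. Since $\|u_t\|_2\le\sqrt q/(4G)$, these terms add at most $q/2$ and $\sqrt q/2$ to the two sums in (7).

By Lemma 3.2, $\Gamma$ is therefore $(C_1+1)m_d(q)$-decomposable. For a large enough absolute $C_0$, inequality (8) gives

$$|\langle\Gamma,\Delta_J\rangle|\le Cqx+b/4. \tag{A3}$$

Together, (A2) and (A3) yield $x\le Cq\lambda/\lambda_d$ and $b\le Cq^2\lambda/\lambda_d$.

Apply Lemma A.1 with $Q=\hat\Sigma_w$. First take $P=\Sigma_w$ and $k=q^2$, using (A1), and then take $P=I$ and $k=m-q$. This proves both bounds in (5) for $\Delta$. The difference $\tilde\Pi-\Pi=V(\Omega^{-1}-I)V^{\mathrm T}$ is at most $C\epsilon_n$ in both norms and can be absorbed. The matrices $H$ under consideration form a non-empty, closed and bounded set, so a solution exists. ■

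**Proof of Proposition 2.5:** The matrix $\tilde\Pi$ remains feasible, so it suffices to prove (A3) when $H\succeq0$. Lemma 3.1 with $W=\operatorname{sgn}(z_S)$ gives, for every $z\in\mathbb R^p$,

$$\|z_S\|_1\le\sqrt{2\kappa q}\,\|Az\|_2+\tfrac1{24}\|z_{S^c}\|_1. \tag{A4}$$

Put $P=\tilde\Pi\hat\Sigma_w$, $D=(I-P)H(I-P)^{\mathrm T}\succeq0$ and $K=(I-P/2)\Delta P^{\mathrm T}$. Then $\Delta=D+K+K^{\mathrm T}$, and the columns of $K$ outside $S$ vanish. Moreover,

$$\|AK\|_F\le\sqrt{2\kappa}\,x,\qquad\operatorname{Tr}(ADA)=d-\langle OO^{\mathrm T},Z\rangle\le\sqrt d\,x .$$

Let $g$ be a standard Gaussian vector. Since $D\succeq0$, every sign vector $s$ satisfies $(s^{\mathrm T}DAg)^2\le\|D\|_{1,1}\,g^{\mathrm T}ADAg$. Hence

$$\sum_j\|ADe_j\|_2=\sqrt{\pi/2}\;\mathbb E\|DAg\|_1\le C\big(x\|D\|_{1,1}\big)^{1/2}.$$

Let $u$ be the $\ell_1$ norm of the rows of $D$ in $S$. As $D$ and $\Delta$ agree on $S^c\times S^c$, we have $\|D\|_{1,1}\le2u+b$. Summing (A4) over the columns of $D$ and applying the arithmetic–geometric mean inequality gives $u\le Cqx+\|D\|_{1,1}/12$. Thus $u\le Cqx+b/10$.

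Summing (A4) over the columns of $K$ gives $\|K_J\|_{1,1}\le Cqx+(b+u)/24$. It follows that

$$\|\Delta_J\|_{1,1}\le u+2\|K_J\|_{1,1}\le Cqx+b/5.$$

Since $\|\Gamma\|_{\infty,\infty}\le5/4$, this proves (A3). ■

### Lower bounds

In both constructions we specify $\Sigma_w$ and $V$ with $V^{\mathrm T}\Sigma_wV=I_d$. The $d+1$ groups are Gaussian and equally likely, with means $\mu_y=\Sigma_wV\theta_y$. Here the $\theta_y$ are the vertices of a centred regular simplex with identity covariance. Then (1) holds with $\Lambda=I_d$.

The next lemma uses a random orthogonal splitting in the spirit of Kashin [18]. It was suggested by Pisier's spaces on which the projective and injective tensor norms are equivalent [19].

**Lemma A.2:** *Let $\kappa>1$, $m\ge N$, and $T\in\mathbb R^{N\times N}$ with $\|T\|_{op}\le1$. There are a matrix $A$ with between $m$ and $C_\kappa m$ columns, a set $S=S_1\cup S_2$ of $2N$ columns, and a symmetric $\Delta$, such that $A^{\mathrm T}A$ satisfies (6), $A_S^{\mathrm T}A_S=I$, and*

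$$A\Delta A^{\mathrm T}=0,\qquad\Delta_J=\begin{pmatrix}0&T\\T^{\mathrm T}&0\end{pmatrix},\qquad\|\Delta_{J^c}\|_{1,1}\le C_\kappa m .$$

**Proof:** Fix a small $\epsilon>0$ and an integer $k\ge1/\epsilon$, and put $N'=(2k+1)N$. Split a Haar orthogonal matrix of order $N'$ as $[Q_0,Q_1,Q_2]$, with $N$, $kN$ and $kN$ columns. Let $B_r=Q_rQ_r^{\mathrm T}-\mathbb EQ_rQ_r^{\mathrm T}$.

For a fixed unit vector $z$, concentration on the sphere gives $\mathbb P(|z^{\mathrm T}B_rz|>\epsilon/2)\le2e^{-c\epsilon^2N'}$. Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $2N$. These nets have at most $(9e(2k+1))^{2N}$ points in total. If $k$ is large enough in terms of $\epsilon$, a union bound yields a realization with $|z^{\mathrm T}B_rz'|\le\epsilon$ for $r=0,1,2$ and all $N$-sparse unit vectors $z,z'$.

Let $\|z\|_2\le1$ and $\|z\|_1\le\sqrt N$. Sorting the entries by magnitude writes $z$ as a sum of $N$-sparse vectors whose norms total at most $2$. Hence $|z^{\mathrm T}B_rz|\le4\epsilon$, and so

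$$\|Q_0^{\mathrm T}z\|_2^2\le5\epsilon,\qquad\big|2\|Q_r^{\mathrm T}z\|_2^2-\|z\|_2^2\big|\le9\epsilon\quad(r=1,2). \tag{A5}$$

Put $h=\lceil m/N\rceil$ and $L=h^{-1/2}I_{N'}\otimes\mathbf 1_h$, where $\mathbf 1_h$ is the column of $h$ ones. Then $L^{\mathrm T}L=I$. With $T_1=T$ and $T_2=I_N$, define

$$A_r=\begin{pmatrix}I_N&\sqrt2\,T_rQ_0^{\mathrm T}L^{\mathrm T}\\0&\sqrt2\,Q_r^{\mathrm T}L^{\mathrm T}\\0&I-LL^{\mathrm T}\end{pmatrix},\qquad A=A_1\oplus A_2 .$$

Let $S_r$ index the first $N$ columns of $A_r$. If $(u,w)$ is an $m$-sparse unit vector, then $z=L^{\mathrm T}w$ has $\|z\|_2\le1$ and $\|z\|_1\le\sqrt{m/h}\le\sqrt N$. By (A5),

$$\|A_r(u,w)\|_2^2=\|u+\sqrt2\,T_rQ_0^{\mathrm T}z\|_2^2+2\|Q_r^{\mathrm T}z\|_2^2+\|w\|_2^2-\|z\|_2^2=1+O(\sqrt\epsilon).$$

This gives (6) when $\epsilon$ is small in terms of $\kappa$.

Since $Q_0,Q_1,Q_2$ are mutually orthogonal,

$$A_1(0\oplus LL^{\mathrm T})A_2^{\mathrm T}=2T\oplus0\oplus0=2A_1(T\oplus0)A_2^{\mathrm T}.$$

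Thus $D=T\oplus(-\frac12LL^{\mathrm T})$ satisfies $A_1DA_2^{\mathrm T}=0$. Take $\Delta=\begin{pmatrix}0&D\\D^{\mathrm T}&0\end{pmatrix}$. Then $\|\Delta_{J^c}\|_{1,1}=N'h\le2(2k+1)m$. ■

**Lemma A.3:** *For each $d\ge2$ there are $c_1,c_2>0$ such that the following holds for all large $q=2N$, with $\delta=c_2q^{-1/(d-1)}$. There are unit vectors $x_1,\dots,x_N,y_1,\dots,y_N\in\mathbb R^d$ with $\sum_ix_ix_i^{\mathrm T}=\sum_jy_jy_j^{\mathrm T}=(N/d)I_d$, and a matrix $T$ with $\|T\|_{op}\le1$, such that*

$$\sum_{i,j}T_{ij}\operatorname{sgn}\langle x_i,y_j\rangle-2\sum_{|\langle x_i,y_j\rangle|\le\delta}|T_{ij}|\ge c_1m_d(q). \tag{A6}$$

**Proof:** Constants here depend on $d$. We use two published facts.

- For every $N\ge Ct^{d-1}$ there is a spherical $t$-design with $N$ points in the unit sphere of $\mathbb R^d$. That is, the average over these points integrates every polynomial of degree at most $t$ exactly [20].
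- If $\psi$ is a spherical harmonic of odd degree $\ell$ and $y$ is uniform on the sphere, then $\mathbb E[\operatorname{sgn}\langle x,y\rangle\,\psi(y)]=b_\ell\psi(x)$, with $|b_\ell|\asymp\ell^{-d/2}$ [21].

Let $(x_i)$ be a $2\ell_0$-design with $\ell_0\asymp N^{1/(d-1)}$, and let $(y_j)$ be its image under a Haar rotation. The second moment identities follow from the design property.

Let $(\psi_k)$ be an orthonormal basis of harmonics of odd degrees $\ell(k)\le\ell_0$, with respect to the uniform probability measure. Put

$$T_{ij}=\frac1N\sum_k\operatorname{sgn}(b_{\ell(k)})\,\psi_k(x_i)\psi_k(y_j).$$

The vectors $N^{-1/2}(\psi_k(x_i))_i$ are orthonormal, and so are those for $(y_j)$. Hence $\|T\|_{op}\le1$ and $\|T\|_F\le\sqrt N$.

Each $y_j$ is uniform, and the harmonics of degree $\ell$ have dimension $\asymp\ell^{d-2}$. The first sum in (A6) therefore has expectation

$$N\sum_k|b_{\ell(k)}|\asymp N\sum_{\ell\le\ell_0,\ \ell\text{ odd}}\ell^{d/2-2}\asymp m_d(q).$$

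Since $\mathbb P(|\langle x_i,y_j\rangle|\le\delta)\le C\delta$, the Cauchy–Schwarz inequality bounds the expectation of the second sum by $\sqrt N(CN^2\delta)^{1/2}\le C\sqrt{c_2}\,m_d(q)$. For small $c_2$, some rotation satisfies (A6). ■

**Proof of Theorem 2.4:** For small $c$, the inequality $q\le c\,m_d(q)$ forces $q$ to be large. Take $x_i,y_j,T$ from Lemma A.3. Take $A,S,\Delta$ from Lemma A.2, with $\sqrt\kappa$ in place of $\kappa$. Let $p_0$ be the number of columns of $A$, so that $p-p_0\ge n$.

Let $D_0$ be the diagonal projection of $\mathbb R^{p_0}$ onto the coordinates outside $S$, and put

$$\Sigma_w=(A^{\mathrm T}A+\tau^2D_0)\oplus I_{p-p_0}.$$

For small $\tau>0$, this matrix is positive definite and satisfies (6). Let $V$ have rows $\sqrt{d/q}\,x_i$ on $S_1$, rows $\sqrt{d/q}\,y_j$ on $S_2$, and zero rows elsewhere. Then $V^{\mathrm T}\Sigma_wV=I_d$.

*A direction that the data cannot see.* The $n\times p$ data matrix can be written as $\mathbf X=[\mathbf X_0+\tau\mathbf Z,\ \mathbf W]$. The rows of $\mathbf X_0$ include the group means and lie in the row space of $A$. The matrices $\mathbf Z$ and $\mathbf W$ are Gaussian and do not depend on $\tau$, and $\mathbf W$ has full row rank almost surely. Set

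$$P=\begin{pmatrix}I_{p_0}\\-\tau\mathbf W^+\mathbf Z\end{pmatrix},\qquad\Delta'=P\Delta P^{\mathrm T},$$

where $\mathbf W^+$ is the pseudoinverse. Then $\mathbf XP=\mathbf X_0$, so $\mathbf X\Delta'\mathbf X^{\mathrm T}=0$. Both sample covariance matrices have the form $\mathbf X^{\mathrm T}Q\mathbf X$ with $Q\succeq0$. Hence

$$\hat\Sigma_w^{1/2}\Delta'\hat\Sigma_w^{1/2}=0,\qquad\langle\hat\Sigma_b,\Delta'\rangle=0. \tag{A7}$$

The leading block of $\Delta'$ is $\Delta$, and its other entries tend to zero with $\tau$. Fix $\tau$ so small that $\|\Delta'_{J^c}\|_{1,1}\le Cm$ with probability at least $1-\alpha$, where $C$ depends only on $\kappa$.

*Optimality along this direction.* Let $\hat H$ solve (2) for some $\lambda>0$. By (A7), the function $t\mapsto\|\hat H-t\Delta'\|_{1,1}$ is minimized at zero. Its right derivative there is non-negative, so

$$\sum_{i\in S_1,\,j\in S_2}z_{ij}T_{ij}\le Cm$$

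for some signs $z_{ij}$ that equal $\operatorname{sgn}(\hat H_{ij})$ whenever $\hat H_{ij}\ne0$.

If $|\langle x_i,y_j\rangle|>\delta$ and $z_{ij}\ne\operatorname{sgn}\langle x_i,y_j\rangle$, then $|\hat H_{ij}-\Pi_{ij}|>\delta/q$. Combining this with (A6),

$$c_1m_d(q)\le Cm+\frac{2q}\delta\sum_{i,j}|T_{ij}|\,|\hat H_{ij}-\Pi_{ij}|\le Cm+\frac{2q^{3/2}}\delta\|\hat H-\Pi\|_F .$$

For small $c$ we have $Cm\le c_1m_d(q)/2$. The theorem follows because $\delta\,m_d(q)\,q^{-3/2}\ge c_2q^{-3/(2d-2)}$. ■

**Proof of Proposition 2.3:** Write $q=3r+1$. For small $c$, the hypothesis forces $r$ and $m$ to be large.

*The model.* The coordinates are two single ones, $0$ and $*$, three sets $S_g$ of size $r$, and three sets $R_g$ of size $r^2$. Put $S=\{0\}\cup S_1\cup S_2\cup S_3$ and $R=R_1\cup R_2\cup R_3$. We write $\mathbf 1_R$, $\mathbf 1_{S_g}$ and so on for indicator vectors. Choose $w_1,w_2,w_3\in\mathbb R^2$ with $\langle w_g,w_{g'}\rangle=\delta_{gg'}-1/3$, and define

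$$U=r^{-1/2}\sum_g\mathbf 1_{S_g}w_g^{\mathrm T},\qquad B=r^{-1/2}\sum_g\mathbf 1_{R_g}w_g^{\mathrm T},\qquad v=\rho\Big(e_0+\frac2r\sum_g\mathbf 1_{S_g}\Big),$$

where $\rho=(1+12/r)^{-1/2}$. Let $V=[v,U]$ and

$$z^{\mathrm T}\Sigma_wz=\|z_S+UB^{\mathrm T}z\|_2^2+\|B^{\mathrm T}z\|_2^2+\big(z_*-m^{-1/2}\mathbf 1_R^{\mathrm T}z\big)^2+\|z_R\|_2^2. \tag{A8}$$

Then $\Sigma_w\succ0$, $V^{\mathrm T}\Sigma_wV=V^{\mathrm T}V=I_3$ and $\Sigma_wU=U+B$. The diagonal of $\Sigma_w$ is at most $4$. If $z$ is $m$-sparse and (A8) is at most one, then $\|z_R\|_2\le1$, $|z_*|\le2$ and $\|z_S\|_2\le2$. So $\mathrm{SE}(m,9)$ holds. Below, constants in $O(\cdot)$ may depend on the model but not on $\lambda$.

*A good competitor.* Let

$$K=\Big[\tfrac16\big(r^{-2}\mathbf 1_R+3m^{-1/2}e_*\big),\ \ r^{-2}B-r^{-1}U\Big].$$

Using $B^{\mathrm T}B=rI_2$ in (A8), we get $V^{\mathrm T}\Sigma_wK=0$ and $\operatorname{Tr}(K^{\mathrm T}\Sigma_wK)\le5/r^2$. Hence

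$$H(t)=(V+tK)(I+t^2K^{\mathrm T}\Sigma_wK)^{-1}(V+tK)^{\mathrm T}=\Pi+t(KV^{\mathrm T}+VK^{\mathrm T})+O(t^2)$$

is feasible, and $\langle\Sigma_b,H(t)\rangle\ge3-5t^2/r^2$. The right derivative of $\|H(t)\|_{1,1}$ at zero has three parts.

- On $S_g\times S_{g'}$, the matrix $\Pi$ has the sign of $UU^{\mathrm T}$. So $J$ contributes $-2r^{-1}\|UU^{\mathrm T}\|_{1,1}=-8$.
- Each row of $KV^{\mathrm T}$ in $R$ has $\ell_1$ norm $r^{-2}\{\rho/6+(2+\rho)/3+2(1-\rho)/3\}$. These rows and their transposes contribute $8-\rho$.
- Row and column $*$ contribute $7\rho/\sqrt m$.

The total is at most $-1/2$. Taking $t=\lambda r^2/20$ shows that, for small $\lambda$, the optimal value exceeds the value at $\Pi$ by at least $\lambda^2r^2/100$. With $\tau=3-\langle\Sigma_b,H_\lambda\rangle\ge0$, this reads

$$\tau+\lambda^2r^2/100\le\lambda\big(\|\Pi\|_{1,1}-\|H_\lambda\|_{1,1}\big). \tag{A9}$$

*This gain forces a large error.* Put $\Delta=H_\lambda-\Pi$. Write $\Sigma_w^{1/2}\Delta\Sigma_w^{1/2}$ in an orthonormal basis that begins with $\Sigma_w^{1/2}V$. By the Fantope constraint, both diagonal blocks have nuclear norm $\tau$, and the squared Frobenius norm of the whole matrix is at most $2\tau$. Therefore

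$$\Delta=LV^{\mathrm T}+VL^{\mathrm T}+O(\tau),\qquad V^{\mathrm T}\Sigma_wL=0,\qquad\operatorname{Tr}(L^{\mathrm T}\Sigma_wL)\le\tau$$

for some $L$. Let $l$ be its first column. By (A8), $\|l_S\|_2\le2\sqrt\tau$ and $|\mathbf 1_R^{\mathrm T}l|\le\sqrt m\,(|l_*|+\sqrt\tau)$. Also $l_*=e_*^{\mathrm T}\Delta v+O(\tau)$.

Let $\Xi$ equal $2\delta_{gg'}-1$ on $(S_g\cup R_g)\times(S_{g'}\cup R_{g'})$, one on $\{0\}\times S$ and $S\times\{0\}$, and zero elsewhere. It is a subgradient of $\|\cdot\|_{1,1}$ at $\Pi$. We have $\Xi U=2r\Sigma_wU$, which is orthogonal to $L$. The vector $\Xi v$ is bounded by $7$ on $S$, equals $-2\rho$ on $R$, and vanishes at $*$. Thus

$$\|\Pi\|_{1,1}-\|H_\lambda\|_{1,1}\le2|l^{\mathrm T}\Xi v|+O(\tau)\le32\sqrt{m\tau}+4\sqrt m\,\|\Delta\|_F+O(\tau).$$

Insert this in (A9). We have $32\lambda\sqrt{m\tau}\le\tau/2+512\lambda^2m$, and $O(\lambda\tau)\le\tau/2$ for small $\lambda$. This leaves

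$$4\sqrt m\,\|\Delta\|_F\ge\lambda\,(r^2/100-512m),$$

which proves the claim for $m\le cq^2$. ■

**Proof of Theorem 2.6:** Let $H_0$ be supported on $J$, and put $\Gamma=\operatorname{sgn}((H_0)_J)$. In (i), Lemma 3.2 shows that (8) applies. In (ii), every symmetric sign matrix is $q^{3/2}$-decomposable, through $\Gamma=\sum_j(\Gamma e_j)e_j^{\mathrm T}$, so (8) again applies. Using $\operatorname{sgn}(\Delta_J)$ in its place gives the inequality stated in (ii).

If $A\Delta A^{\mathrm T}=0$, then (8) gives

$$\|H_0+\Delta\|_{1,1}-\|H_0\|_{1,1}\ge\tfrac34\|\Delta_{J^c}\|_{1,1}.$$

If also $\Delta_{J^c}=0$, then $\Delta=0$, because $A_S$ is injective. This proves recovery.

For the rank-$d$ claim in (iii), take $A$ and $\Delta$ from Lemma A.2, with $T$ from Lemma A.3. Let $H_0=VV^{\mathrm T}$, with $V$ as in the proof of Theorem 2.4. By (A6), the right derivative of $\|H_0-t\Delta\|_{1,1}$ at zero is at most $C_\kappa m-2c_1m_d(q)<0$.

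For unrestricted rank, let $N$ be the largest power of two with $2N\le q$. Apply Lemma A.2 to a Hadamard matrix $T$, scaled to be orthogonal. The matrices $H_0=\Delta_J$ and $-\Delta_{J^c}$ have the same measurements, while

$$\|H_0\|_{1,1}=2N^{3/2}\ge q^{3/2}/4>C_\kappa m\ge\|\Delta_{J^c}\|_{1,1}.$$

So $H_0$ is not recovered. ■
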